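\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dbl}{d_{\mathrm{BL}}}

\title{Berry--Esseen Bounds for Least-Squares Prior Elicitation\\ with Adaptively Chosen Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert who is shown the prior fitted so far will let it influence the next example; does the normal approximation to the fit survive? Pitcan proved uniform and nonuniform Berry--Esseen bounds of order $n^{-1/2}$ for the least-squares elicitation estimator when the examples are independent and identically distributed. We remove that assumption. When each example may depend on all earlier examples and reports, we prove a nonuniform bound over all convex sets, under third moments, of order $n^{-1/2}$ plus an average distance from the design to a non-adaptive plan. The second term cannot be improved. It is $O(n^{-1/2})$ when the design is a Lipschitz function of the current estimate, so such feedback leaves the rate intact, without a logarithmic loss. For nondegenerate designs that follow no plan at all, a reweighted estimator attains $n^{-1/2}\log n$. Given four moments, this improves to $n^{-1/2}$ when the reporting noise is unskewed, and we show that the logarithm can occur whenever it is skewed. The upper bounds all follow from one theorem on roots of martingale estimating equations.
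\end{abstract}

\section{Sequential Elicitation}

To elicit a prior is to turn what an expert believes into a probability distribution. The work is done in rounds: a facilitator asks a question, fits a distribution to the answers received so far, shows the fit to the expert, and decides what to ask next.

Pitcan \cite{Pitcan} proposes that each answer consist of an example together with its approximate likelihood, and that a parametric density be fitted to these pairs by least squares. The main theorem of that paper says that the standardized error of a scalar parameter has a distribution function within $C/\sqrt n$ of the normal one, and within $C_\omega/(z^3\sqrt n)$ at points $0<z\le\omega\sqrt n$. For a vector parameter, the uniform bound is proved one direction at a time, under five derivatives.

These results assume i.i.d.\ examples, and \cite{Pitcan} itself supplies reasons to expect otherwise. The intended tool displays the updated fit after each answer, and experts avoid repeating themselves. Moreover, the optimal designs computed there depend on the unknown parameter, so they have to be learned from earlier answers. In this paper we determine what becomes of the Berry--Esseen bound when the examples depend on the past.

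\section{Adaptive Designs}

Least squares under an adaptive design is known to be asymptotically normal when the accumulated information stabilizes. See Lai and Wei \cite{LaiWei} for linear models, Lai \cite{Lai} for nonlinear ones, and Chaudhuri and Mykland \cite{CM} for likelihood inference under sequentially estimated optimal designs. Woodroofe \cite{Woodroofe} obtains higher-order terms in linear models after averaging over the parameter. When the information does not stabilize, normality can be restored by weighting the observations so as to equalize their conditional variances \cite{Hadad,ZJM}. We borrow that device in Section~\ref{sec:wild}. We know of no bound of order $n^{-1/2}$ at a fixed parameter value for nonlinear least squares under fully sequential feedback.

Two things stand in the way of such a bound. First, the score is a martingale whose total conditional variance is random, with relative fluctuations of order $n^{-1/2}$. Fluctuations of that size are compatible with an error of order $n^{-1/4}$ (Proposition~\ref{prop:lower1}), so the argument must use the times at which they occur. Second, the estimator is not linear in the score. The usual ways of removing the nonlinear remainder leave out or resample one observation, and under feedback this changes every later observation.

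We first describe the model, then state a general bound and its consequences for elicitation, and then give examples and lower bounds. The proof is in Section~\ref{sec:proof}, where we also discuss earlier Berry--Esseen theorems.

\section{The Least-Squares Estimator under Feedback}\label{sec:model}

Let $(\F_i)_{i\ge0}$ be a filtration, and write $\E_i$ for expectation given $\F_i$. In round $i$ an example $X_i$, taking values in a Borel subset of a Euclidean space, is drawn from its conditional law $q_i$ given $\F_{i-1}$. We call $(q_i)$ the \emph{design}. It may depend on the past in any way, and $q_i$ may be a point mass. The expert then reports
\[
Z_i=m_{\theta_0}(X_i)(1+\sigma\xi_i)+\sigma_0\xi_i' .
\]
Here $m_\theta$, $\theta\in\Theta\subset\R^k$, is the density $p_\theta$, or a multiple of it if an unknown reporting scale is included in the parameter. The constants $\sigma,\sigma_0\ge0$ are the relative error and the error floor of \cite{Pitcan}. The pairs $(\xi_i,\xi_i')$ have a common law with mean zero, identity covariance and finite third moments. Each is independent of $(\F_{i-1},X_i)$, and $(X_i,\xi_i,\xi'_i)$ is $\F_i$-measurable.

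After $t$ rounds the estimate is a measurable minimizer
\[
\hat\theta^{(t)}\in\arg\min_{\theta\in\Theta}\sum_{i\le t}\big(m_\theta(X_i)-Z_i\big)^2 ,
\]
with $\hat\theta^{(0)}\in\Theta$ arbitrary. For a probability measure $q$ put
\[
I_1(q,\theta)=\int(\sigma^2m_\theta^2+\sigma_0^2)\nabla m_\theta\nabla m_\theta^\top dq,\qquad
I_2(q,\theta)=\int\nabla m_\theta\nabla m_\theta^\top dq,\qquad V=I_2^{-1}I_1I_2^{-1}.
\]
We omit the argument $\theta$ when it equals $\theta_0$.

Throughout, $\|\cdot\|_p$ is the $L^p$ norm and $\Phi_\Sigma$ is the law $\mathcal N(0,\Sigma)$. The letter $A$ denotes a convex Borel subset of $\R^k$ other than $\emptyset$ and $\R^k$, and $d_A$ is the distance from the origin to its boundary.

\section{Finite-Sample Analysis}

\subsection{The general bound}

Fix $n\ge2$. For $i\le n$ let $\psi_i:\bar B(\theta_0,\delta_0)\to\R^k$ be an $\F_i$-measurable differentiable random function, and set
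\[
Y_i=-\psi_i(\theta_0),\qquad H_i=\E_{i-1}D\psi_i(\theta_0).
\]
A bar denotes an average over $i\le n$. We compare the $Y_i$ with a reference sequence, which may be chosen freely subject to (C3). The assumptions involve one constant $K\ge1$.

\begin{enumerate}
\item[(C1)] \emph{(Moments.)} $\E_{i-1}Y_i=0$. The quantities $|Y_i|$, $\|D\psi_i(\theta_0)\|$ and the Lipschitz constant of $D\psi_i$ are bounded by an $\F_i$-measurable $L_i$ with $\E_{i-1}L_i^3\le K$.
\item[(C2)] \emph{(Invertibility.)} $\|\bar H^{-1}\|\le K$ almost surely.
\item[(C3)] \emph{(Reference sequence.)} The matrices $H_i^*$ are $\F_{i-1}$-measurable, with $\|H_i^*\|\le K$. The vectors $Y_i^*$ are independent and centered, with $\E|Y_i^*|^3\le K$. Their covariances $\Sigma_i^*$ satisfy
\[
\Sigma:=\frac1n\sum_{i\le n}\Sigma_i^*\succeq \frac IK,\qquad \sum_{i>n-l}\Sigma_i^*\succeq\Big(\frac lK-K\Big)I\quad(1\le l\le n).
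\]
\end{enumerate}

The discrepancy from the reference in round $i$ is measured, at second and third order, by
\begin{align*}
\alpha_i&=\|\E_{i-1}Y_iY_i^\top-\Sigma_i^*\|+\|H_i-H_i^*\|,\\
\beta_i&=\sup\big\{|\E_{i-1}f(Y_i)-\E f(Y_i^*)|:\ f\in C^1(\R^k),\ |\nabla f(y)|\le|y|^2\big\},
\end{align*}
where the supremum is computed from a regular conditional law of $Y_i$. What matters is the largest average over a final stretch of rounds:
\[
a_n=\max_{1\le l\le n}\frac1l\sum_{i>n-l}\|\alpha_i\|_3,\qquad
b_n=\max_{1\le l\le n}\frac1l\sum_{i>n-l}\|\beta_i\|_3 .
\]
Put $\delta=\min\{\delta_0,1/(4K^2)\}$. For an estimator $\hat\theta$, let $\pi_n$ be the probability that $\hat\theta$ fails to be a root of $\bar\psi$ in $\bar B(\theta_0,\delta)$.

\begin{theorem}[Berry--Esseen bound under adaptive sampling]\label{thm:main}
Assume (C1)--(C3), and let $T_n=\sqrt n\,\bar H^*(\hat\theta-\theta_0)$. There is a constant $C=C(k,K)$ such that, for every convex $A$,
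\[
|\Prob(T_n\in A)-\Phi_\Sigma(A)|\le\frac{C\rho_n}{(1+d_A)^3}+\frac C{n^2}+\pi_n,
\qquad
\rho_n=\frac1{\sqrt n}+a_n+\min\Big\{b_n,\frac{\log n}{\sqrt n}\Big\}.
\]
One may take $\rho_n=n^{-1/2}+a_n$ if, in addition, for all $i$,
\begin{equation}\label{eq:match}
\E_{i-1}Y_i^{\otimes3}=\E (Y_i^*)^{\otimes3},\qquad \E_{i-1}|Y_i|^4+\E|Y_i^*|^4\le K .
\end{equation}
\end{theorem}

\begin{remark}[The i.i.d.\ case]
In the setting of \cite{Pitcan}, let $Y_i^*$ have the law of $Y_i$ and let $H_i^*=H_i$. Then $a_n=b_n=0$, and conditions (A5)--(A6) of that paper make $\pi_n$ exponentially small. For $d_A\le\omega\sqrt n$ the last two terms are absorbed by the first, so half-lines give both scalar bounds of \cite{Pitcan}. For vector parameters with $I_1$ nonsingular, the directional bound becomes a nonuniform bound over all convex sets, under the three-derivative conditions (M1)--(M4) of that paper.
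\end{remark}

\subsection{When does feedback leave the rate intact?}

We return to the model of Section~\ref{sec:model}. A \emph{plan} is a nonrandom sequence of probability measures $q_1^*,\dots,q_n^*$, with average $\bar q^*$. Let $\dbl(q,q')$ be the supremum of $|\int f\,dq-\int f\,dq'|$ over $1$-Lipschitz $f$ with $|f|\le1$. The distance from the design to the plan is
\[
\mathcal D_n=\max_{1\le l\le n}\frac1l\sum_{i>n-l}\|\dbl(q_i,q_i^*)\|_3 .
\]

\begin{enumerate}
\item[(E1)] \emph{(Smoothness.)} $\Theta$ is compact and convex, with $\theta_0$ in its interior. The function $m_\theta(x)$ is three times continuously differentiable in $\theta$, and it and these derivatives are bounded uniformly in $(\theta,x)$. Both $m_{\theta_0}$ and $\nabla m_{\theta_0}$ are Lipschitz in $x$.
\item[(E2)] \emph{(Separation.)} Almost surely, for all $\theta\in\Theta$ and $t\le n$,
\[
\sum_{i\le t}\int(m_\theta-m_{\theta_0})^2dq_i\ge(t/K-K)|\theta-\theta_0|^2 .
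\]
\item[(E3)] \emph{(Informative plan.)} $\sum_{i>n-l}I_1(q_i^*)\succeq(l/K-K)I$ for $1\le l\le n$.
\end{enumerate}

In the next two corollaries $n\ge2K^2$, and the constants depend only on $K$, the family, $\theta_0$ and the noise. In particular they are uniform over designs. The proofs are in Section~\ref{sec:appendix}.

\begin{corollary}[Least squares]\label{cor:ls}
Assume (E1)--(E3).
\begin{enumerate}
\item[(a)] For every convex $A$,
\[
\big|\Prob\big(\sqrt n(\hat\theta^{(n)}-\theta_0)\in A\big)-\Phi_{V(\bar q^*)}(A)\big|\le \frac{C\,(n^{-1/2}+\mathcal D_n)}{(1+d_A)^3}.
\]
This part uses (E2) only at $t=n$.
\item[(b)] Suppose that $q_i=Q_i(\hat\theta^{(i-1)})$ and $q_i^*=Q_i(\theta_0)$, for nonrandom rules $Q_i$ such that $\dbl(Q_i(\theta),Q_i(\theta_0))\le K|\theta-\theta_0|$. Then $\mathcal D_n\le Cn^{-1/2}$, and the bound in (a) is at most $Cn^{-1/2}(1+d_A)^{-3}$.
\end{enumerate}
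\end{corollary}

\subsection{Designs that follow no plan}\label{sec:wild}

If $\mathcal D_n$ does not tend to zero, least squares need not be asymptotically normal (Proposition~\ref{prop:lower1}). A facilitator who knows the $q_i$ and the ratio of the two noise levels can correct for this. Define
\begin{equation}\label{eq:weighted}
\psi_i(\theta)=V(q_i,\theta)^{-1/2}I_2(q_i,\theta)^{-1}\big(m_\theta(X_i)-Z_i\big)\nabla m_\theta(X_i).
\end{equation}
Let $\tilde\theta$ be a measurably chosen root of $\bar\psi$ in $\Theta$ nearest to $\hat\theta^{(n)}$, and let $\tilde\theta=\hat\theta^{(n)}$ if there is no root. When all $q_i$ coincide and $\hat\theta^{(n)}$ is interior, $\tilde\theta$ is the least-squares estimator.

\begin{corollary}[Reweighted least squares]\label{cor:wild}
Assume (E1) and (E2), and that $I_1(q_i,\theta)\succeq I/K$ almost surely for all $i$ and $\theta$. Let $T_n=n^{-1/2}\sum_{i\le n}V(q_i)^{-1/2}(\tilde\theta-\theta_0)$. Then, for every convex $A$,
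\[
|\Prob(T_n\in A)-\Phi_I(A)|\le\frac{C\log n}{\sqrt n\,(1+d_A)^3}.
\]
If $(\xi_1,\xi_1')$ has vanishing third moments and finite fourth moments, the factor $\log n$ can be deleted.
\end{corollary}

With the Gaussian reporting noise used in the experiments of \cite{Pitcan}, the rate $n^{-1/2}$ therefore holds however the $q_i$ are chosen within this class.

\section{Examples}

\subsection{Three elicitation protocols}

Condition (E1) holds for the two main families of \cite{Pitcan}: $\mathcal N(\theta,1)$ with $\Theta=[-3,7]$ and $\theta_0=2$, and $\mathrm{Beta}(\theta,2)$ with $\Theta=[1.1,10]$ and $\theta_0=3$.

\emph{An expert influenced by the display.} Let $Q_i(\theta)$ have density $(1-\lambda)p_{\theta_0}+\lambda p_\theta$, where $0\le\lambda<1$. In both families this rule is Lipschitz in total variation. Identifiability, compactness and $I_2>0$ give $\int(p_\theta-p_{\theta_0})^2p_{\theta_0}\ge c|\theta-\theta_0|^2$, which implies (E2). The plan is the i.i.d.\ design. By Corollary~\ref{cor:ls}(b), the bounds of \cite{Pitcan} hold with the same variance and the same rate.

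\emph{Learning the optimal design.} In the normal family, fix $d>0$ and ask about $\hat\theta^{(i-1)}\pm d$, with a random sign. The rule is Lipschitz for $\dbl$. For $c,\theta\in\Theta$ the values $p_\theta(c\pm d)$ are bounded below, and their log-ratio is $2d(\theta-c)$. Hence $|\theta-\theta_0|\le C\sum_\pm|p_\theta(c\pm d)-p_{\theta_0}(c\pm d)|$, which gives (E2). The rate is again $n^{-1/2}$. The limiting variance is that of the two-point design at $\theta_0\pm d$, which \cite{Pitcan} optimizes over $d$.

\emph{Spread-out examples.} Suppose the examples depend on each other in any way, but are independent of the noise. Condition on them, so that $q_i=q_i^*$ is a point mass and $\mathcal D_n=0$. By the Steinitz lemma \cite{GS}, vectors of norm at most one in $\R^r$ that sum to zero can be ordered so that all partial sums have norm at most $r$. Apply it to the matrices $I_1(q_i^*)-I_1(\bar q^*)$; the estimator does not depend on the order. After enlarging $K$, (E3) then follows from a lower bound on $I_1(\bar q^*)$. So the rate $n^{-1/2}$ holds conditionally whenever the realized examples satisfy that bound and (E2) at $t=n$. For fixed designs, compare \cite{Ivanov}.

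\subsection{The bounds cannot be improved}

Take $p_\theta(x)=(1+\theta x)/2$ on $[-1,1]$, with $\Theta=[-\frac12,\frac12]$, $\theta_0=0$ and $Z_i=(1+\xi_i)/2$. Since $p_0$ is constant, the noise can be read as purely multiplicative or as purely additive. Put $M_t=\sum_{i\le t}X_i\xi_i$. Then $\hat\theta^{(n)}$ is the projection of $M_n/\sum_iX_i^2$ onto $\Theta$. All designs and plans below are carried by $\{|x|\ge\frac12\}$, so (E1)--(E3) hold with an absolute $K$.

The term $n^{-1/2}$ is needed already for $X_i=1$ and random signs $\xi_i$. The next result concerns the term $\mathcal D_n$.

\begin{prop}\label{prop:lower1}
Let the noise be Gaussian, and let $0<\eps\le1$ and $1\le l<n$. Take $X_i=\frac12$ for $i\le n-l$, and $X_i=\frac12(1+\eps\one\{M_{n-l}>0\})$ afterwards. With $r=\sqrt{l/(n-l)}$,
\[
\Prob(\hat\theta^{(n)}\le\theta_0)-\frac12=\frac{\arctan((1+\eps)r)-\arctan r}{2\pi}.
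\]
\end{prop}

\begin{proof}
The estimator has the sign of $\Gamma_1+r(1+\eps\one\{\Gamma_1>0\})\Gamma_2$, where $\Gamma_1,\Gamma_2$ are independent standard normal variables. By rotational invariance, for $s>0$ each of the events $\{\Gamma_1>0\ge\Gamma_1+s\Gamma_2\}$ and $\{\Gamma_1\le0<\Gamma_1+s\Gamma_2\}$ has probability $\arctan(s)/(2\pi)$. Use the first with $s=(1+\eps)r$ and the second with $s=r$.
\end{proof}

Relative to the plan that always asks about $\frac12$, this design has $\mathcal D_n\le\eps$. For $l=n/2$ the error is at least $\eps/(10\pi)$. Thus the worst error over designs with $\mathcal D_n\le\eps$ has exact order $\eps$ throughout $n^{-1/2}\le\eps\le1$. No standardization can help, even a data-dependent one, because only the sign of the error is involved.

For $\eps=1$ and $l=\lfloor\sqrt n\rfloor$ the error has order $n^{-1/4}$, although the distance to the plan averaged over all $n$ rounds is $O(n^{-1/2})$. So $\mathcal D_n$ cannot be replaced by that plain average.

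The logarithm in Theorem~\ref{thm:main} and Corollary~\ref{cor:wild} is also necessary. The mechanism, steering the conditional skewness, goes back to Bolthausen \cite{Bolthausen}.

\begin{prop}\label{prop:lower2}
Suppose that $\gamma=\E\xi_1^3\ne0$ and $\E\xi_1^4<\infty$. There is $c>0$ such that, for all large $n$, some design with $X_i\in\{-1,1\}$ puts $\hat\theta^{(n)}$ at Kolmogorov distance at least $cn^{-1/2}\log n$ from every law symmetric about $0$.
\end{prop}

\begin{proof}
Let $s_i^2=n-i+\sqrt n$ and $u_i(x)=\Phi(-x/s_i)$, with $\Phi$ the standard normal distribution function. Then $u_{i-1}(x)=\E u_i(x+\Gamma_1)$. Choose $X_i$ so that $\gamma X_iu_i'''(M_{i-1})\ge0$. Telescoping and Taylor's formula give
\[
\E u_n(M_n)-\tfrac12=\frac{|\gamma|}6\sum_{i\le n}\E|u_i'''(M_{i-1})|+O\Big(\sum_{i\le n}s_i^{-4}\Big),
\]
and the last sum is $O(n^{-1/2})$.

Let $i>n/2+1$. Apply Proposition~\ref{prop:key} below with sample size $i-1$, a standard normal reference and $w=0$. It shows that $M_{i-1}$ is within Kolmogorov distance $Cn^{-1/2}\log n$ of $\mathcal N(0,i-1)$. Under that normal law $|u_i'''|$ has mean at least $cs_i^{-2}n^{-1/2}$, and its total variation is at most $Cs_i^{-3}$. Since $s_i\ge n^{1/4}$, we get $\E|u_i'''(M_{i-1})|\ge c's_i^{-2}n^{-1/2}$ for large $n$.

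Summing gives $\E u_n(M_n)-\frac12\ge c''n^{-1/2}\log n$. The function $u_n$ has total variation one, and has mean $\frac12$ under every symmetric law. Finally, $\hat\theta^{(n)}=M_n/n$ outside an event of probability at most $4/n$.
\end{proof}

In this example the conditional variances and the $H_i$ are constant, so the reference can be chosen with $a_n=0$. In the additive reading the weights in \eqref{eq:weighted} are constant too, so $\tilde\theta=\hat\theta^{(n)}$.

\section{Proof of the General Bound}\label{sec:proof}

For independent data, bounds of order $n^{-1/2}$ for M-estimators are due to Pfanzagl \cite{Pfanzagl} and to Bentkus, Bloznelis and G\"otze \cite{BBG}, among others. The bracketing used in \cite{Pitcan} comes from Pinelis \cite{Pinelis}. Chen and Shao \cite{ChenShao} reduce the problem for a nonlinear statistic to bounding the probability that its linear part falls in an interval of random width. Shao and Zhang \cite{ShaoZhang} extend this to convex sets and apply it to M-estimators, and Cai, Yang and Zhang \cite{CYZ} sharpen the general inequality. We use the same reduction. Their inequalities, however, require independent inputs and control of the effect of changing one of them. For dependent data, Herv\'e, Ledoux and Patilea \cite{HLP} obtain the rate $n^{-1/2}$ for a scalar parameter of a geometrically ergodic Markov chain.

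For real martingales, Bolthausen \cite{Bolthausen} proved the sharp rate $n^{-1/2}\log n$ for bounded increments with nonrandom total conditional variance. He also showed that $n^{-1/2}$ is recovered when the conditional second and third moments settle quickly enough. The case of vanishing conditional third moments is treated in \cite{WMSF}. The scalar, uniform case of Proposition~\ref{prop:key} with $w=0$ is close to these results. We follow Bolthausen in running Lindeberg's replacement argument and bounding its error in terms of the distance being estimated. Over convex sets, Wu \cite{Wu} obtains $n^{-1/2}\log^3n$ for martingales with nonrandom total conditional covariance, a hypothesis that feedback designs generally violate.

The papers \cite{ShaoZhang,CYZ,Wu} track the dimension, which we do not. Our main addition is a replacement argument, nonuniform and for convex sets, in which the boundary moves with the data. Combined with an adapted bound on the nonlinear remainder, it handles the estimator without resampling any observation. There are four steps.

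\begin{enumerate}
\item We bound the remainder by an adapted process that grows little in the last rounds.
\item We show that the reference vectors for the remaining rounds smooth the indicator of a convex set.
\item We prove a normal approximation for a martingale and an adapted boundary.
\item We apply it with the boundary moved outward and inward by the process of step 1.
\end{enumerate}

\subsection{Setting and notation}

Write $\br x=1+|x|$ and $S_t=n^{-1/2}\sum_{i\le t}Y_i$. Constants $c,C$ depend only on $k$ and $K$. Note that $n^{-1/2}\le\rho_n\le C$. We use the martingale Rosenthal inequality \cite{Burkholder}: for martingale differences $\eta_i$ in a Euclidean space and $p\ge2$,
\[
\E\Big|\sum\eta_i\Big|^p\le C_p\Big\{\E\Big(\sum\E_{i-1}|\eta_i|^2\Big)^{p/2}+\sum\E|\eta_i|^p\Big\}.
\]

\begin{lemma}[Tails]\label{lem:tail}
Let $M=n^{-1/2}\sum_{i\le l}\eta_i$, where $l\le n$ and the $\eta_i$ are martingale differences with $\E_{i-1}|\eta_i|^3\le C$. Then $\|M\|_3\le C\sqrt{l/n}$, and for $z\ge0$,
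\[
\Prob(|M|\ge z)\le C\big(\br z^{-12}+n^{-1/2}\br z^{-3}\big).
\]
In particular $\Prob(|M|\ge\eps\sqrt n)\le C_\eps n^{-2}$ for each $\eps>0$.
\end{lemma}

\begin{proof}
The first claim is Rosenthal's inequality with $p=3$. For the second, split $\eta_i$ according to whether $|\eta_i|\le\sqrt n$, and center both parts conditionally. This gives $M=M'+M''$. Rosenthal's inequality yields $\E|M'|^{12}\le C$. The large parts have conditional variances at most $Cn^{-1/2}$, so it also yields $\E|M''|^3\le Cn^{-1/2}$. Now apply Markov's inequality.
\end{proof}

Fix $A$. Let $g$ be the signed distance to $\partial A$, negative inside $A$, minus its value at the origin. Then $g$ is convex and $1$-Lipschitz, $g(0)=0$, and $|\nabla g|=1$ almost everywhere. Moreover
\begin{equation}\label{eq:level}
\{g<z_A\}\subseteq A\subseteq\{g\le z_A\}\qquad\text{for some $z_A$ with }|z_A|=d_A .
\end{equation}
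The part of the boundary of a convex set that lies in a cube has surface area at most that of the cube. By the coarea formula, $\{z<g\le z+\eps\}$ therefore meets a cube of side $\tau$ in volume at most $C\eps\tau^{k-1}$. Summing over a grid of cubes gives, for all $b\in\R^k$ and $\tau>0$,
\begin{equation}\label{eq:shell}
\int_{\{z<g\le z+\eps\}}\tau^{-k}\br{(y-b)/\tau}^{-k-1}dy\le C\eps/\tau .
\end{equation}
Let $F(z)=\Phi_\Sigma(\{g\le z\})$. Since $|y|\ge|g(y)|$, it follows from \eqref{eq:shell} that $F$ has a density bounded by $C\br z^{-6}$. Also $F(z_A)=\Phi_\Sigma(A)$.

For a real adapted process $(w_t)_{0\le t\le n}$ with $w_0=0$, define
\[
[w]=\sum_{i\le n}\sqrt{\frac n{n-i+1}}\;\|w_i-w_{i-1}\|_{3/2}.
\]
This will be the cost of moving the boundary by $w$. Late moves cost more, because fewer rounds remain to smooth them.

\subsection{Bracketing by an adapted process}

\begin{lemma}\label{lem:bracket}
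Under (C1) and (C2) there is an event $E$, with $\Prob(E^c)\le\pi_n+Cn^{-2}$, on which $\sqrt n|\hat\theta-\theta_0|\le2K|S_n|$. If (C3) also holds, there is a nondecreasing adapted process $\tilde w$, with $\tilde w_0=0$ and $[\tilde w]\le C\rho_n$, such that $|T_n-S_n|\le\tilde w_n$ on $E$.
\end{lemma}

\begin{proof}
Let $G_t=n^{-1/2}\sum_{i\le t}(D\psi_i(\theta_0)-H_i)$ and
\[
E_0=\{\|G_n\|\le\sqrt n/(4K),\ \bar L\le2K\}.
\]
Lemma~\ref{lem:tail} gives $\Prob(E_0^c)\le Cn^{-2}$. On $E_0$, for $|v|\le\delta$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|\bar\psi(\theta_0+v)+n^{-1/2}S_n-\bar Hv\big|\le n^{-1/2}\|G_n\|\,|v|+K|v|^2\le\frac{|v|}{2K}.
\end{equation}
Let $E$ be the part of $E_0$ on which $\hat\theta$ is a root in $\bar B(\theta_0,\delta)$, and take $v=\hat\theta-\theta_0$. Since $|\bar Hv|\ge|v|/K$, the first claim follows.

Insert that claim in the middle term of \eqref{eq:taylor}, and use $\|\bar H-\bar H^*\|\le\bar\alpha$. On $E$ we obtain
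\[
|T_n-S_n|\le Cn^{-1/2}\big(\|G_n\|\,|S_n|+|S_n|^2\big)+C\bar\alpha|S_n|\le C\rho_n|N_n|^2,
\]
where $N_t=\big(S_t,\,G_t,\,(n\rho_n)^{-1}\sum_{i\le t}\alpha_i\big)$ is regarded as a Euclidean vector. By Lemma~\ref{lem:tail} and $a_n\le\rho_n$, we have $\|N_n-N_{n-l}\|_3\le C\sqrt{l/n}$.

Let $t_j=n-\lfloor2^{-j}n\rfloor$ for $j\ge0$, and let $B_j=N_{t_j}-N_{t_{j-1}}$ for $j\ge1$. Then $\|B_j\|_3\le C2^{-j/2}$ and $N_n=\sum_jB_j$. By Cauchy--Schwarz, $|N_n|^2\le C\sum_j2^{j/4}|B_j|^2$. So for a suitable constant $C_1$, the process
\[
\tilde w_t=C_1\rho_n\sum_{j\ge1:\ t_j\le t}2^{j/4}|B_j|^2
\]
satisfies $|T_n-S_n|\le\tilde w_n$ on $E$. Since $n-t_j+1\ge2^{-j}n$,
\[
[\tilde w]\le C\rho_n\sum_{j\ge1}2^{j/2}\,2^{j/4}\,2^{-j}\le C\rho_n .\qedhere
\]
\end{proof}

\subsection{Smoothing by the remaining rounds}

Let $\zeta$ be a random vector whose characteristic function is smooth and supported in the unit ball. Its density can be taken to be the normalized square of the Fourier transform of a real, even bump function. All moments of $\zeta$ are finite.

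\begin{lemma}\label{lem:smooth}
Let $0\le l\le n$. Let $\eta_1,\dots,\eta_l,\zeta$ be independent, with $\E\eta_j=0$, $\E|\eta_j|^3\le K_1$ and $\sum_j\mathrm{Cov}\,\eta_j\succeq(l/K_1-K_1)I$. There are $\Lambda_0\ge1$ and $C$, depending only on $k$ and $K_1$, with the following property. For $h\ge\Lambda_0n^{-1/2}$ put
\[
R=n^{-1/2}\sum_j\eta_j+h\zeta,\quad \tau^2=\frac ln+h^2,\quad u(x,z)=\Prob(g(x+R)\le z),\quad \Omega=\br{(g(x)-z)/\tau}.
\]
Then $u$ is smooth in $x$ and Lipschitz in $z$, with
\begin{equation}\label{eq:deriv}
\|D_x^ju(x,z)\|\le C\tau^{-j}\Omega^{-3}\quad(1\le j\le4),\qquad |\partial_zu(x,z)|\le C\tau^{-1}\Omega^{-3}\quad\text{for a.e. }z.
\end{equation}
Let $r_j(y)$ be $u(x+y,z)$ minus its Taylor polynomial of degree $j$ at $y=0$. Then for all $y$,
\begin{equation}\label{eq:rem}
|r_2(y)|\le\frac{C|y|^3}{\tau^3\Omega^3},\qquad
|\nabla r_2(y)|\le\frac{C|y|^2}{\tau^3\Omega^2},\qquad
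|r_3(y)|\le\frac{C|y|^4}{\tau^4\Omega^3}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Conditioning.} Let $J=\{j:|\eta_j|\le\kappa\}$, and let $\mathsf C_j$ be the covariance of $\eta_j$ given $j\in J$. Choose the constant $\kappa\ge1$ so large that $\|\Prob(j\in J)\mathsf C_j-\mathrm{Cov}\,\eta_j\|\le1/(2K_1)$, and set $\Lambda_0=2\kappa$. Let $\lambda$ be the least eigenvalue of $\sum_{j\in J}\mathsf C_j$. By Hoeffding's inequality applied to each entry, the event
\[
\mathcal B=\{\lambda<l/(4K_1)-K_1\}
\]
has probability at most $Ce^{-cl}$. The same bound holds conditionally on any single $\eta_j$, since one summand changes $\lambda$ by a bounded amount. Put $\Pi=\max\{1,\tau(\lambda/n+h^2)^{-1/2}\}$. As $nh^2\ge1$, we have $\Pi\le C$ off $\mathcal B$, and $\Pi^2\le l+1$ always.

Condition on $J$ and on the $\eta_j$ with $j\notin J$. Let $b$ be the conditional mean of $n^{-1/2}\sum_j\eta_j$. For each fixed $p$,
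\begin{equation}\label{eq:Pi}
\E\,\Pi^p\br{b/\tau}^3\le C_p .
\end{equation}
Off $\mathcal B$ this follows from the inequalities of Jensen and Rosenthal. The contribution of $\mathcal B$ is at most $(l+1)^{p/2}\E[(1+\sum_j|\eta_j|)^3\one_{\mathcal B}]\le C(l+1)^{p/2+3}e^{-cl}$.

\emph{The density of $R$.} Conditionally, $R-b$ is $h\zeta$ plus a sum of independent centered vectors, indexed by $J$ and bounded by $2\kappa/\sqrt n$. Its characteristic function vanishes for $|\omega|>1/h$. For $|\omega|\le1/h$, symmetrization and the inequality $\cos s\le1-s^2/3$ on $[-1,1]$ show that the $j$th factor has modulus at most $\exp(-c\,\omega^\top \mathsf C_j\omega/n)$. The first derivatives of that factor are $O(|\omega|/n)$, and those of order $m\ge2$ are $O(n^{-m/2})$.

Omitting a bounded number of factors changes the bound on the product only by a constant factor. Also $l/n\le\tau^2$ and $n^{-1/2}\le h\le\tau$. By Leibniz's rule, the derivatives of order $m\le k+4$ of the characteristic function are therefore at most
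\[
C\tau^m\br{\tau\omega}^m\exp\big(-c(\lambda/n+h^2)|\omega|^2\big).
\]
Invert the Fourier transform, integrate by parts up to $k+4$ times, and remove the conditioning. For $0\le j\le4$, the density $f$ of $R$ satisfies $\|D^jf(y)\|\le C\tau^{-k-j}\E[\Pi^{2k+8}\br{(y-b)/\tau}^{-k-4}]$. Hence
\begin{equation}\label{eq:dens}
\br{y/\tau}^3\|D^jf(y)\|\le C\tau^{-k-j}\,\E\big[\Pi^{2k+8}\br{b/\tau}^3\br{(y-b)/\tau}^{-k-1}\big].
\end{equation}

\emph{Derivatives of $u$.} For $j\ge1$ we have $D^j_xu=(-1)^j\int\one\{g(x+y)\le z\}D^jf(y)\,dy$ and $\int D^jf=0$. The indicator is constant on $|y|<|g(x)-z|$. So $\|D_x^ju\|$ is at most the integral of $\|D^jf\|$ outside that ball, and \eqref{eq:Pi} and \eqref{eq:dens} give the first part of \eqref{eq:deriv}. For the second part, integrate \eqref{eq:dens} with $j=0$ over $\{y:z<g(x+y)\le z+\eps\}$, on which $|y|\ge|g(x)-z|-\eps$. Then use \eqref{eq:shell} and let $\eps\to0$.

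\emph{Remainders.} If $|y|\le\tau\Omega/2$, the value of $\Omega$ along the segment from $x$ to $x+y$ is at least half its value at $x$. Then \eqref{eq:rem} follows from Taylor's formula. If $s=|y|/(\tau\Omega)>1/2$, bound the terms of the remainders separately, using $0\le u\le1$ and \eqref{eq:deriv}. This gives $|r_2|+|r_3|\le Cs^3$ and $|\nabla r_2|\le Cs/\tau$, which imply \eqref{eq:rem}.
\end{proof}

\subsection{A nonuniform bound for a martingale and a moving boundary}

\begin{prop}\label{prop:key}
Let the $Y_i$ be martingale differences with $\E_{i-1}|Y_i|^3\le K$, let the $Y_i^*$ be as in (C3), and let $\rho_n$ be as in Theorem~\ref{thm:main}. (The term $\|H_i-H_i^*\|$ in $\alpha_i$ is not needed here.) If $w$ is adapted, $w_0=0$ and $|w_t|\le1$, then for all real $z$,
\[
\big|\Prob(g(S_n)-w_n\le z)-F(z)\big|\le C(\rho_n+[w])\br z^{-3}.
\]
\end{prop}

\begin{proof}
Put $h=\Lambda(\rho_n+[w])$, where the constant $\Lambda\ge\Lambda_0$ will be fixed at the end. Until then no constant depends on $\Lambda$. If $h>1/2$, the claim follows from Lemma~\ref{lem:tail}, so assume $h\le1/2$.

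Take the $Y_i^*$ and $\zeta$ independent of each other and of $\F_n$. For $0\le t\le n$ define
\[
R_t=n^{-1/2}\sum_{i>t}Y_i^*+h\zeta,\qquad \tau_t^2=\frac{n-t}n+h^2,\qquad U_t=g(S_t+R_t)-w_t,
\]
and let
\[
\Delta=\max_{0\le t\le n}\sup_z\br z^3\,|\Prob(U_t\le z)-F(z)| .
\]
We shall show that $\Delta\le Ch$.

We have $|U_t|\le|S_t+R_t|+1$. By Lemma~\ref{lem:tail}, the expression under the supremum is at most $C(\br z^{-9}+n^{-1/2})$. Thus $\Delta$ is finite, and the range $|z|>h^{-1/9}$ contributes at most $Ch$.

\emph{Step 1: concentration near the boundary.} Let $\Omega_t=\br{(g(S_t)-w_t-z)/\tau_t}$. We claim that for all $z$ and $3\le p\le6$,
\begin{equation}\label{eq:conc}
\E\,\Omega_t^{-p}\le C\big(\tau_t\br z^{-p}+\Delta\br z^{-3}\big).
\end{equation}
Let $\chi(v)=\br{(v-z)/\tau_t}^{-p}$. The vector $R_t$ is independent of $\F_t$, and $|R_t|\le C\tau_t$ with probability at least $\frac12$. Hence $\E\,\Omega_t^{-p}\le C\,\E\chi(U_t)$. Integration by parts gives
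\[
\E\chi(U_t)\le\int\chi\,dF+\Delta\int|\chi'(v)|\br v^{-3}dv .
\]
Now use $F'(v)\le C\br v^{-6}$, $\int\chi\le C\tau_t$, $\int|\chi'|=2$ and $\tau_t\le2$. For $|z|\le1$ these give \eqref{eq:conc} at once. For $|z|>1$, split both integrals at $|v-z|=|z|/2$, beyond which $\chi\le(2\tau_t/|z|)^p$. This proves the claim.

Put $\mu=1+\Delta/h$. Since $\tau_t\ge h$, a special case of \eqref{eq:conc} is
\begin{equation}\label{eq:conc3}
\E\,\Omega_t^{-3}\le C\mu\tau_t\br z^{-3}.
\end{equation}

\emph{Step 2: the case $t=0$.} In $U_0=g(R_0)$, replace the $Y_i^*$ one at a time by independent centered normal vectors with the same covariances. At each replacement apply Lemma~\ref{lem:smooth} to the other $n-1$ vectors, with $x=0$ and $\frac12\le\tau^2\le2$. By the first bound in \eqref{eq:rem}, each replacement changes the distribution function at $z$ by at most $Cn^{-3/2}\br z^{-3}$. Removing $h\zeta$ afterwards changes it by at most
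\[
\int\Prob(h|\zeta|\ge|v-z|)\,dF(v)\le C\int\br{(v-z)/h}^{-3}dF(v)\le Ch\br z^{-3}.
\]
So $|\Prob(U_0\le z)-F(z)|\le Ch\br z^{-3}$.

\emph{Step 3: one round.} In Steps 3 and 4 assume $|z|\le h^{-1/9}$. Let $u_i(x,z)=\Prob(g(x+R_i)\le z)$. By (C3), Lemma~\ref{lem:smooth} applies to $u_i$ with $\tau=\tau_i$. We have $\Prob(U_i\le z)-\Prob(U_{i-1}\le z)=e_i+e_i'$, where
\begin{align*}
e_i&=\E\big[u_i(S_i,z+w_i)-u_i(S_i,z+w_{i-1})\big],\\
e_i'&=\E\big[u_i(S_{i-1}+n^{-1/2}Y_i,\,z+w_{i-1})-u_i(S_{i-1}+n^{-1/2}Y_i^*,\,z+w_{i-1})\big].
\end{align*}
By \eqref{eq:deriv} and $|w|\le1$,
\[
|e_i|\le C\tau_i^{-1}\E\Big[|w_i-w_{i-1}|\big(\br z^{-3}+\one\{|S_i|\ge|z|/2\}\big)\Big].
\]
In the present range $n^{-1/2}\le h\le C\br z^{-9}$, so Lemma~\ref{lem:tail} gives $\Prob(|S_i|\ge|z|/2)\le C\br z^{-12}$. H\"older's inequality and $\tau_i^2\ge(n-i+1)/n$ now yield
\begin{equation}\label{eq:move}
\sum_i|e_i|\le C[w]\br z^{-3}.
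\end{equation}

In $e_i'$, condition on $\F_{i-1}$ and expand around $S_{i-1}$ to second order. The linear terms have mean zero. Since $\tau_i\le\tau_{i-1}\le2\tau_i$, \eqref{eq:deriv} gives
\[
|e_i'|\le Cn^{-1}\tau_i^{-2}\,\E[\alpha_i\Omega_{i-1}^{-3}]+e_i'',
\]
where $e_i''$ is the absolute value of the contribution of $r_2$. The three bounds in \eqref{eq:rem} give, respectively,
\begin{equation}\label{eq:three}
e_i''\le \frac{C\,\E\,\Omega_{i-1}^{-3}}{n^{3/2}\tau_i^{3}},\qquad
e_i''\le \frac{C\,\E[\beta_i\Omega_{i-1}^{-2}]}{n^{3/2}\tau_i^{3}},\qquad
e_i''\le \frac{C\,\E\,\Omega_{i-1}^{-3}}{n^{2}\tau_i^{4}}\quad\text{under \eqref{eq:match}}.
\end{equation}

\emph{Step 4: summation.} For each fixed $p>0$, the average $n^{-1}\sum_i\tau_i^{-p}$ is at most $C$ if $p<2$, at most $C\log(1/h)$ if $p=2$, and at most $Ch^{2-p}$ if $p>2$. The weights $\tau_i^{-p}$ increase with $i$, so summation by parts gives $\sum_i\|\alpha_i\|_3\tau_i^{-p}\le a_n\sum_i\tau_i^{-p}$. The same holds for $\beta_i$ and $b_n$.

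By H\"older's inequality and \eqref{eq:conc} with $p=9/2$,
\begin{align*}
\br z^3\sum_i\frac{\E[\alpha_i\Omega_{i-1}^{-3}]}{n\tau_i^2}
&\le \frac Cn\sum_i\|\alpha_i\|_3\big(\tau_i^{-4/3}+\tau_i^{-2}\Delta^{2/3}\br z\big)\\
&\le Ca_n\big(1+\mu^{2/3}h^{2/3}\log(1/h)\,h^{-1/9}\big)\le Ca_n\mu .
\end{align*}
Next insert \eqref{eq:conc3} in \eqref{eq:three}, using $\E[\beta_i\Omega_{i-1}^{-2}]\le\|\beta_i\|_3(\E\,\Omega_{i-1}^{-3})^{2/3}$ in the second bound. The three resulting bounds for $\br z^3\sum_ie_i''$ are
\[
\frac{C\mu\log(1/h)}{\sqrt n}\le\frac{C\mu\log n}{\sqrt n},\qquad
\frac{Cb_n\mu^{2/3}\br z}{\sqrt n\,h^{1/3}}\le Cb_n\mu,\qquad
\frac{C\mu}{nh}\le\frac{C\mu}{\sqrt n}.
\]
For either definition of $\rho_n$ we conclude that $\br z^3\sum_i|e_i'|\le C\rho_n\mu$. Together with Step 2, \eqref{eq:move} and the bound for $|z|>h^{-1/9}$, this gives
\[
\Delta\le Ch+C(\rho_n+[w])(1+\Delta/h)\le C_2h+C_2\Delta/\Lambda .
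\]
Fix $\Lambda=\max\{\Lambda_0,2C_2\}$. Since $\Delta$ is finite, $\Delta\le2C_2h$.

\emph{Step 5: removing the smoothing.} The variable $g(S_n)-w_n$ is independent of $\zeta$ and differs from $U_n$ by at most $h|\zeta|$. As $\tau_n=h$, their distribution functions differ at any $z$ by at most
\[
\Prob\big(|g(S_n)-w_n-z|\le h|\zeta|\big)\le C\,\E\,\Omega_n^{-3}\le Ch\br z^{-3},
\]
by \eqref{eq:conc3}. This completes the proof.
\end{proof}

\subsection{Applying the bracket}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $E$ and $\tilde w$ from Lemma~\ref{lem:bracket}.

Suppose first that $d_A>\rho_n^{-1/6}$. Either $A$ or its complement lies in $\{|y|\ge d_A\}$, and $|T_n|\le2K^2|S_n|$ on $E$. By Lemma~\ref{lem:tail} and the Gaussian tail bound, the error is at most
\[
\Prob(E^c)+C\big(\br{d_A}^{-12}+n^{-1/2}\br{d_A}^{-3}\big)\le\Prob(E^c)+C\rho_n\br{d_A}^{-3}.
\]

Now suppose that $d_A\le\rho_n^{-1/6}$, and put $w=\min\{\tilde w,1\}$. Then $[w]\le[\tilde w]\le C\rho_n$. Since $\|\tilde w_n\|_{3/2}\le[\tilde w]$,
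\[
\Prob(\tilde w_n>1)\le C\rho_n^{3/2}\le C\rho_n\br{d_A}^{-3}.
\]
On $E\cap\{\tilde w_n\le1\}$ we have $|g(T_n)-g(S_n)|\le w_n$. On that event, by \eqref{eq:level},
\[
g(S_n)+w_n<z_A\quad\Longrightarrow\quad T_n\in A\quad\Longrightarrow\quad g(S_n)-w_n\le z_A .
\]
Apply Proposition~\ref{prop:key} to $w$ and to $-w$. It holds with strict inequality as well, because $F$ is continuous. Both outer events therefore have probability within $C\rho_n\br{d_A}^{-3}$ of $F(z_A)=\Phi_\Sigma(A)$. Since $\Prob(E^c)\le\pi_n+Cn^{-2}$, the theorem follows.
\end{proof}

\section{Appendix: verification of the conditions for least squares}\label{sec:appendix}

Constants may now depend on the model, and (C1)--(C3) are verified with a larger $K$. Fix $\delta_0$ so that $\bar B(\theta_0,\delta_0)$ lies in the interior of $\Theta$. For least squares take
\[
\psi_i(\theta)=(m_\theta(X_i)-Z_i)\nabla m_\theta(X_i).
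\]
By (E1), condition (C1) holds with $L_i=C(1+|\xi_i|+|\xi_i'|)$. Also $H_i=I_2(q_i)$ and $\E_{i-1}Y_iY_i^\top=I_1(q_i)$. Letting $\theta\to\theta_0$ in (E2) gives $t^{-1}\sum_{i\le t}H_i\succeq I/(2K)$ for $t\ge2K^2$. This is (C2) at sample size $t$.

\begin{lemma}[Consistency]\label{lem:cons}
Assume (E1), and (E2) at a given $t\ge1$. Then $\Prob(|\hat\theta^{(t)}-\theta_0|\ge\eps)\le C_\eps t^{-2}$ for each $\eps>0$, and $\|\hat\theta^{(t)}-\theta_0\|_3\le Ct^{-1/2}$.
\end{lemma}

\begin{proof}
As $\Theta$ is bounded, we may assume $t\ge2K^2$. Let
\[
\ell_i(\theta)=(m_\theta(X_i)-Z_i)^2-(m_{\theta_0}(X_i)-Z_i)^2,\qquad \ell=t^{-1}\sum_{i\le t}\ell_i .
\]
Both $|\ell_i|$ and the Lipschitz constant of $\ell_i$ are at most $CL_i$, and $\E_{i-1}\ell_i(\theta)=\int(m_\theta-m_{\theta_0})^2dq_i$. By (E2), the average of these conditional means is at least $\eps^2/(2K)$ on $\Theta_\eps=\{\theta\in\Theta:|\theta-\theta_0|\ge\eps\}$.

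By Lemma~\ref{lem:tail}, two things hold outside an event of probability $C_\eps t^{-2}$. The function $\ell$ has Lipschitz constant at most a fixed $C_3$, and $\ell\ge\eps^2/(4K)$ on a fixed finite $\eps^2/(8KC_3)$-net of $\Theta_\eps$. Then $\ell>0=\ell(\theta_0)$ on $\Theta_\eps$, which proves the first claim.

An interior minimizer is a root of the estimating equation. So the first part of Lemma~\ref{lem:bracket}, at sample size $t$, gives $|\hat\theta^{(t)}-\theta_0|\le C|t^{-1}\sum_{i\le t}Y_i|$ outside an event of probability $Ct^{-2}$. Hence $\E|\hat\theta^{(t)}-\theta_0|^3\le Ct^{-3/2}+Ct^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Put $Y(x)=(\sigma m_{\theta_0}(x)\xi_1+\sigma_0\xi_1')\nabla m_{\theta_0}(x)$. Let $Y_i^*$ have the law of $Y(X)$ with $X\sim q_i^*$ independent of the noise, and let $H_i^*=I_2(q_i^*)$. Then (E3) gives (C3), with $\Sigma=I_1(\bar q^*)$.

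The integrands defining $I_1$ and $I_2$ are bounded and Lipschitz in $x$. So is $x\mapsto\E f(Y(x))-f(0)$, uniformly over $f$ with $|\nabla f(y)|\le|y|^2$, because the noise has finite third moments. Therefore $\alpha_i+\beta_i\le C\dbl(q_i,q_i^*)$, and $\rho_n\le n^{-1/2}+C\mathcal D_n$. Lemma~\ref{lem:cons} gives $\pi_n\le Cn^{-2}$.

Apply Theorem~\ref{thm:main}. By compactness, $|T_n|\le C_4\sqrt n$ for a constant $C_4$. If $d_A\le C_4\sqrt n$, the term $n^{-2}$ is at most $Cn^{-1/2}\br{d_A}^{-3}$. If $d_A>C_4\sqrt n$, the whole error is at most a Gaussian tail probability, which obeys the same bound. Finally, $\bar H^*=I_2(\bar q^*)\succeq cI_1(\bar q^*)$ is nonrandom and bounded, with bounded inverse. A linear change of variables gives (a).

In (b), Lemma~\ref{lem:cons} gives $\|\dbl(q_i,q_i^*)\|_3\le Ci^{-1/2}$. The average of $i^{-1/2}$ over any final stretch of $\{1,\dots,n\}$ is at most its average over the whole set, which is at most $2n^{-1/2}$.
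\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wild}]
Now use the functions \eqref{eq:weighted}. The matrices $I_1(q_i,\theta)$ and $I_2(q_i,\theta)\succeq cI_1(q_i,\theta)$ are uniformly positive definite. They are bounded and have two bounded derivatives in $\theta$, so the same is true of the weights. Thus (C1) holds.

By construction $\E_{i-1}Y_iY_i^\top=I$. In $D\psi_i(\theta_0)$ the derivative of the weight multiplies a term of conditional mean zero, so $H_i=V(q_i)^{-1/2}\succeq cI$. This gives (C2). Take $H_i^*=H_i$ and $Y_i^*\sim\mathcal N(0,I)$. Then (C3) holds and $a_n=0$. Under the additional assumption on the noise, \eqref{eq:match} holds too.

It remains to bound $\pi_n$. Consider the event
\[
E_0\cap\{|S_n|\le\delta\sqrt n/(6K)\}\cap\{|\hat\theta^{(n)}-\theta_0|\le\delta/3\}.
\]
Its complement has probability at most $Cn^{-2}$, by Lemmas~\ref{lem:tail} and~\ref{lem:cons}. On this event, \eqref{eq:taylor} shows that $v\mapsto v-\bar H^{-1}\bar\psi(\theta_0+v)$ maps $\bar B(0,\delta/3)$ into itself. By Brouwer's theorem, $\bar\psi$ has a root within $\delta/3$ of $\theta_0$. A root nearest to $\hat\theta^{(n)}$ is then within $\delta$ of $\theta_0$, so $\pi_n\le Cn^{-2}$. Apply Theorem~\ref{thm:main}, and absorb $n^{-2}$ as in the previous proof.
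\end{proof}

\end{document}
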